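\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Direct Proof That Low-Stabilizer-Complexity States\\ Are Not Pseudorandom}
\author{Claude}
\date{Autonomous unpublished manuscript}

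\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Grewal, Iyer, Kretschmer, and Liang: Bell
difference sampling tells an $n$-qubit state of stabilizer fidelity at least $1/k$
from a Haar-random state, using $O(k^{12}\log(1/\delta))$ copies and
$O(nk^{12}\log(1/\delta))$ time. We keep their algorithm and their parameters, but
we never compute the distribution that the algorithm samples. One case follows from
an orthogonal projection, and the other from the volume of an ellipsoid. The proof
uses no Fourier analysis, no Clifford circuits, and no L\'evy's lemma. Its only
imported result is Hoeffding's inequality.

The same argument recovers their $O(k^3\log(1/\delta))$-query algorithm. With one
further variance calculation, it lowers the number of copies to
$O(k^4\log(1/\delta))$ in the same running time.
\end{abstract}

\section{Introduction}

Stabilizer states \cite{Got97} are easy to recognize. Montanaro \cite{Mon17} showed
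how to learn one from Bell measurements on pairs of copies, and Gross, Nezami, and
Walter \cite{GNW21} built a six-copy property test from the same measurements.
Grewal, Iyer, Kretschmer, and Liang \cite{GIKL23} discovered that this test detects
even a faint overlap with a stabilizer state.

\begin{theorem}[\cite{GIKL23}; informal version of Theorem~\ref{thm:main}]
\label{thm:informal}
For $k\le\frac45 2^{n/12}$, repeating the six-copy test
$O(k^{12}\log(1/\delta))$ times separates $n$-qubit states of stabilizer fidelity at
least $1/k$ from Haar-random states, with error probability $\delta$. Each repetition
takes $O(n)$ time.\footnote{In \cite{GIKL23} and here, the proof discards a doubly
exponentially small fraction of Haar-random states. Section~\ref{sec:alg} makes this
explicit and explains why some exception is necessary.}
\end{theorem}

It follows that circuits with $O(\log n)$ $T$-gates cannot prepare pseudorandom
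states in the sense of Ji, Liu, and Song \cite{JLS18}. That gate bound was later
raised to $\Omega(n)$ \cite{GIKL24}, but the theorem remains in use. It supplies the
completeness half of tolerant stabilizer testing \cite{GIKL24,BDH24}, and it enters
recent rank lower bounds for pseudorandom states \cite{SL26}.

The proof in \cite{GIKL23} begins by evaluating the bias $\eta$ of the test. It
combines the formula of \cite[Theorem~3.2]{GNW21} for the Bell difference
distribution, Plancherel's theorem, the convolution theorem, and a Fourier
self-duality of pure states. The outcome is a sum over Pauli strings,
\begin{equation}\label{eq:moment}
\eta=2^{-n}\sum_W\braket{\psi|W|\psi}^6 .
\end{equation}
This sum is bounded below by convexity (see also \cite{HP23}), and bounded above for
random states by L\'evy's lemma.

The shortest alternatives we know analyze other measurements. One can measure the
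$\pm1$-valued observable $2^{-n}\sum_W W^{\otimes6}$ \cite{GNW21,HLK24}, whose mean
is the right side of \eqref{eq:moment} by definition; see \cite{ADIS24,BL25} for its
use against Haar-random states. The convexity step is then quick. However, one still
needs a tail bound over the Haar measure, and one needs \eqref{eq:moment} to return
to the algorithms of \cite{GIKL23}. Closest to our work, Bu, Gu, and Jaffe
\cite[Section~IV]{BGJ23} merge copies of $\ket\psi$ by a quantum convolution and run
a swap test on the output. They prove that convolution is covariant under Clifford
unitaries, use this to move the nearest stabilizer state to $\ket{0^n}$, and bound
the purity of the output below by the square of a diagonal entry. We borrow this last
step.

In this work we observe that the original test is, straight from its definition, a
purity measurement on an explicit mixture. Both cases of
Theorem~\ref{thm:informal} can be read off from that description, without
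\eqref{eq:moment} and without any theory of convolution.

\subsection{Main Ideas}

A Bell measurement on $\ket\psi^{\otimes2}$ returns a random Pauli string. The test
draws two such strings $P,Q$, and its bias $\eta$ is the expected fidelity between
$P\ket\psi$ and $Q\ket\psi$. So the question is whether the random vector
$P\ket\psi$ has a preferred direction.

For a stabilizer state $\ket\phi$ it does. Every possible outcome $P$ maps
$\ket\phi$ to its complex conjugate $\ket{\bar\phi}$, up to phase. This fact
underlies Montanaro's algorithm \cite{Mon17}. Now let $\ket\psi$ have fidelity $F$
with $\ket\phi$. With probability at least $F^2$, the measurement on
$\ket\psi^{\otimes2}$ returns an outcome that is possible for
$\ket\phi^{\otimes2}$. When it does, $P\ket\psi$ has fidelity $F$ with
$\ket{\bar\phi}$. Thus one fixed direction carries weight at least $F^3$, and
$\eta\ge F^6$.

For a Haar-random state, $P$ and $Q$ almost never coincide, and distinct Pauli
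strings send $\ket\psi$ to nearly orthogonal vectors. As in \cite{GIKL23}, the second
statement is a union bound over Pauli strings. For a single string, we enclose the
bad vectors in an ellipsoid of small volume. This adapts the familiar volume argument
for spherical caps \cite{Bal97}. The resulting inequality is known: it is a case of a
bound that Dasgupta and Gupta \cite{DG03} prove with Gaussian moment generating
functions.

The full proof occupies Sections~\ref{sec:prelim}--\ref{sec:alg} and does not depend
on the appendices. Appendix~\ref{app:unitary} treats access to a state preparation
unitary, and Appendix~\ref{app:reuse} reduces the number of copies.

\section{Preliminaries}\label{sec:prelim}

Kets denote unit vectors, and a bar denotes entrywise complex conjugation in the
computational basis. A Haar-random state is a uniform point on the unit sphere of
$\mathbb C^{2^n}$.

\begin{fact}[Hoeffding's inequality \cite{Hoe63}]\label{fact:hoeffding}
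Let $\hat\eta$ be the average of $m$ independent $\pm1$-valued variables of mean
$\eta$. For $t>0$, each of the events $\hat\eta\ge\eta+t$ and $\hat\eta\le\eta-t$ has
probability at most $e^{-mt^2/2}$.
\end{fact}

\subsection{Pauli Strings and Stabilizer States}

A \emph{Pauli string} is an element of $\{I,X,Y,Z\}^{\otimes n}$. Pauli strings are
Hermitian and unitary, and all but the identity are traceless. Any two satisfy
$VW=\pm WV$, and $VW$ is a Pauli string up to phase. Also $\overline W=\pm W$, since
$I,X,Z$ are real and $Y$ is imaginary.

A \emph{stabilizer state} is a state that is, up to a scalar, the only vector fixed
by some set of signed Pauli strings, called its stabilizers. The \emph{stabilizer
fidelity} of $\ket\psi$ is the largest value of $\abs{\braket{\phi|\psi}}^2$ over
stabilizer states $\ket\phi$.

\subsection{Bell Sampling}

Let $\ket{\Phi^+}=2^{-n/2}\sum_x\ket{x,x}$. As $W$ ranges over Pauli strings, the
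vectors $\ket W\coloneqq(W\otimes I)\ket{\Phi^+}$ form the orthonormal \emph{Bell
basis}. A \emph{Bell sample} of $\ket\psi$ is the string obtained by measuring
$\ket\psi^{\otimes2}$ in this basis, which takes $n$ CNOT gates and $n$ Hadamard
gates. The amplitude of outcome $W$ is
\begin{equation}\label{eq:amp}
\braket{W|\psi,\psi}
=2^{-n/2}\sum_x\braket{x|W|\psi}\braket{x|\psi}
=2^{-n/2}\braket{\bar\psi|W|\psi}.
\end{equation}
In particular, no outcome has probability above $2^{-n}$. A \emph{Bell difference
sample} is the product of two independent Bell samples, with the phase dropped.

\section{Purity as a Certificate of Low Stabilizer Complexity}\label{sec:cert}

Let $P,Q$ be independent Bell samples of an $n$-qubit state $\ket\psi$, and define
\begin{equation}\label{eq:eta}
\rho\coloneqq\Ex_P\bigl[P\ket\psi\!\bra\psi P\bigr],
\qquad
\eta\coloneqq\Ex_{P,Q}\abs{\braket{\psi|PQ|\psi}}^2=\tr\rho^2 .
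\end{equation}
The last equality is linearity of the trace. The following is the main lemma of
\cite{GIKL23}, with a better constant in the failure probability.

\begin{lemma}\label{lem:main}
Every state of stabilizer fidelity at least $1/k$ has $\eta\ge k^{-6}$. For
$n\ge33$, a Haar-random state has $\eta\le2^{-n/2}$ except with probability at most
$\beta_n\coloneqq\exp(-2^{n/2-3})$.
\end{lemma}

\subsection{Low-Stabilizer-Complexity States}

\begin{claim}\label{claim:conj}
If $\ket\phi$ is a stabilizer state and $W$ is a Pauli string, then
$W\ket{\bar\phi}$ is either parallel or orthogonal to $\ket\phi$.
\end{claim}

\begin{proof}
Each stabilizer $g$ of $\ket\phi$ has $\bar g=\pm g$ and $gW=\pm Wg$, so
$gW\ket{\bar\phi}=\pm W\ket{\bar\phi}$. If the sign is $+$ for every $g$, then
$W\ket{\bar\phi}$ is a multiple of $\ket\phi$. Otherwise the two vectors lie in
different eigenspaces of some $g$.
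\end{proof}

\begin{proof}[Proof of the first part of Lemma~\ref{lem:main}]
Take a stabilizer state $\ket\phi$ with
$F\coloneqq\abs{\braket{\phi|\psi}}^2\ge1/k$. Let $A$ be the set of Pauli strings $W$
with $W\ket{\bar\phi}$ parallel to $\ket\phi$. By \eqref{eq:amp} and
Claim~\ref{claim:conj}, the span of $\{\ket W:W\in A\}$ contains $\ket{\phi,\phi}$.
The projection of $\ket{\psi,\psi}$ onto this span is at least as long as its
projection onto $\ket{\phi,\phi}$, so $\Pr[P\in A]\ge F^2$. Every $P\in A$ has
$\abs{\braket{\bar\phi|P|\psi}}^2=F$. Therefore
\[
\sqrt\eta=\sqrt{\tr\rho^2}
\ \ge\ \braket{\bar\phi|\rho|\bar\phi}
=\Ex_P\abs{\braket{\bar\phi|P|\psi}}^2
\ \ge\ F\cdot\Pr[P\in A]
\ \ge\ F^3. \qedhere
\]
\end{proof}

\subsection{Haar-Random States}

\begin{claim}\label{claim:ellipsoid}
Let $W\ne I$ be a Pauli string, $d=2^n$, and $0<\eps<1$. A Haar-random state has
$\abs{\braket{\psi|W|\psi}}\ge\eps$ with probability at most $2e^{-d\eps^2/2}$.
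\end{claim}

\begin{proof}
Write $\ket\psi=v/\norm v$, where $v$ is uniform in the unit ball of
$\mathbb C^d=\mathbb R^{2d}$. If $\braket{\psi|W|\psi}\ge\eps$, then
\[
v^\dagger(I-\eps W)v\le(1-\eps^2)\norm v^2\le1-\eps^2 .
\]
Both eigenspaces of $W$ have real dimension $d$. So this inequality confines $v$ to
an ellipsoid with $d$ semiaxes of length $\sqrt{1+\eps}$ and $d$ of length
$\sqrt{1-\eps}$. Its volume relative to the unit ball is
$(1-\eps^2)^{d/2}\le e^{-d\eps^2/2}$. The same argument applies to $-W$.
\end{proof}

\begin{proof}[Proof of the second part of Lemma~\ref{lem:main}]
By \eqref{eq:amp}, $\Pr[P=Q]\le2^{-n}$. If $P\ne Q$, then $PQ$ is a non-identity
Pauli string up to phase. Hence every state satisfies
\[
\eta\le2^{-n}+\max_{W\ne I}\abs{\braket{\psi|W|\psi}}^2 .
\]
Put $\eps^2=2^{-n/2-1}$. By Claim~\ref{claim:ellipsoid} and a union bound, the
maximum exceeds $\eps^2$ with probability at most $2\cdot4^n\exp(-2^{n/2-2})$. This
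is at most $\beta_n$, because $(2n+1)\ln2\le2^{n/2-3}$ for $n\ge33$. Outside that
event, $\eta\le2^{-n}+\eps^2\le2^{-n/2}$.
\end{proof}

\section{Algorithm and Sample Complexity Analysis}\label{sec:alg}

It remains to estimate $\eta$. Algorithm~\ref{alg:main} is the algorithm of
\cite{GIKL23} in our notation.

\medskip
\begin{algorithm}[H]
\caption{The Bell difference distinguisher \cite{GIKL23}}\label{alg:main}
\DontPrintSemicolon
\KwInput{Copies of $\ket\psi$, and parameters $k$ and $\delta$}
\KwOutput{$1$ for ``stabilizer fidelity at least $1/k$'', or $0$ for ``Haar-random''}
Put $m=\lceil60k^{12}\ln(1/\delta)\rceil$.\;
\For{$i=1,\dots,m$}{
  Draw Bell samples $P,Q$, and let $W$ be the Pauli string proportional to $PQ$.\;
  Measure $W$ on two fresh copies, and let $X_i\in\{\pm1\}$ be the product of the
  outcomes.\;
}
Output $1$ if $\hat\eta\coloneqq\frac1m\sum_iX_i$ is at least $\frac23k^{-6}$, and
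output $0$ if not.\;
\end{algorithm}
\medskip

\begin{theorem}\label{thm:main}
Suppose $n\ge33$, $1\le k\le\frac45 2^{n/12}$, and $0<\delta\le\frac12$.
Algorithm~\ref{alg:main} takes $O(k^{12}\log(1/\delta))$ copies and
$O(nk^{12}\log(1/\delta))$ time, and it has the following guarantees.
\begin{enumerate}
\item[(i)] On each state of stabilizer fidelity at least $1/k$, it outputs $1$ with
probability at least $1-\delta/2$.
\item[(ii)] On each state outside a fixed set of Haar measure at most $\beta_n$, it
outputs $0$ with probability at least $1-\delta/2$.
\end{enumerate}
In particular, for $\delta\ge2\beta_n$ it errs with probability at most $\delta$ in
either case, counting the randomness of the Haar-random state.
\end{theorem}

\begin{proof}
Each round takes six copies and $O(n)$ time. Given $P$ and $Q$, the mean of $X_i$ is
$\abs{\braket{\psi|PQ|\psi}}^2$. So for fixed $\ket\psi$, the $X_i$ are independent
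with mean $\eta$. Lemma~\ref{lem:main} gives $\eta\ge k^{-6}$ in case (i), and
\[
\eta\le2^{-n/2}\le(4/5)^6k^{-6}<\tfrac13k^{-6}
\]
in case (ii). An error thus requires $\hat\eta$ to deviate from $\eta$ by at least
$\frac13k^{-6}$ in a specified direction. By Fact~\ref{fact:hoeffding}, this has
probability at most $\exp(-m/(18k^{12}))\le\delta^3\le\delta/2$.
\end{proof}

The statement in \cite{GIKL23} leaves the exceptional set implicit. Its proof allows
one of measure $\exp(-2^{n/2-15})>\beta_n$, which repetition on the same state does
not shrink. Some exception is necessary for any algorithm. For $k>1$, a Haar-random
state has stabilizer fidelity at least $1/k$ with positive probability, so the two
error probabilities cannot both tend to $0$ while $n$ and $k$ stay fixed.

The two corollaries in \cite{GIKL23} follow in essentially the same way as there.
Recall that the \emph{stabilizer extent} of $\ket\psi$ is the least value of
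$(\sum_j\abs{c_j})^2$ over expansions $\ket\psi=\sum_jc_j\ket{\phi_j}$ in stabilizer
states.

\begin{corollary}
Guarantee (i) holds for all states of stabilizer extent at most $k$. No ensemble
prepared from $\ket{0^n}$ by Clifford+$T$ circuits with $O(\log n)$ $T$-gates is
pseudorandom.
\end{corollary}

\begin{proof}
If $\ket\psi=\sum_jc_j\ket{\phi_j}$ has stabilizer fidelity $F$, then
$1=\sum_jc_j\braket{\psi|\phi_j}\le\sqrt F\sum_j\abs{c_j}$. This proves the first
statement. Next, $T=aI+bZ$ with $\abs a,\abs b\le1$. Expanding each of $t$ such gates
shows that the output has extent at most $4^t$. For $t=O(\log n)$ and large $n$,
Theorem~\ref{thm:main} with $k=4^t$ and $\delta=1/3$ gives a polynomial-time
distinguisher with constant advantage.
\end{proof}

\section{Open Problems}

Grewal, Iyer, Kretschmer, and Liang asked whether their sample complexity can be
improved. Appendix~\ref{app:reuse} lowers the exponent from $12$ to $4$, but we have
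no matching lower bound.

\begin{question}
For large $n$, what is the least exponent $c$ such that $k^{c+o(1)}$ copies separate
stabilizer fidelity $1/k$ from Haar-random? Does the answer change if the algorithm
must run in time polynomial in $n$ and $k$?
\end{question}

\begin{thebibliography}{BHMT02}
\small

\bibitem[ADIS24]{ADIS24}
J.~Allcock, J.~F. Doriguello, G.~Ivanyos, and M.~Santha.
Beyond Bell sampling: stabilizer state learning and quantum pseudorandomness lower
bounds on qudits. arXiv:2405.06357.

\bibitem[Bal97]{Bal97}
K.~Ball. An elementary introduction to modern convex geometry.
In \emph{Flavors of Geometry}, MSRI Publications 31, 1997.

\bibitem[BDH24]{BDH24}
Z.~Bao, P.~van Dordrecht, and J.~Helsen.
Tolerant testing of stabilizer states with a polynomial gap via a generalized
uncertainty relation. arXiv:2410.21811.

\bibitem[BGJ23]{BGJ23}
K.~Bu, W.~Gu, and A.~Jaffe.
Stabilizer testing and magic entropy via quantum Fourier analysis. arXiv:2306.09292.

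\bibitem[BHMT02]{BHMT02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
\emph{Contemp. Math.} 305:53--74, 2002.

\bibitem[BL25]{BL25}
L.~Bittel and L.~Leone.
Operational interpretation of the stabilizer entropy. arXiv:2507.22883.

\bibitem[DG03]{DG03}
S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms} 22:60--65, 2003.

\bibitem[GIKL23]{GIKL23}
S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang.
Low-stabilizer-complexity quantum states are not pseudorandom.
ITCS 2023. arXiv:2209.14530.

\bibitem[GIKL24]{GIKL24}
S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang.
Improved stabilizer estimation via Bell difference sampling.
STOC 2024. arXiv:2304.13915.

\bibitem[GNW21]{GNW21}
D.~Gross, S.~Nezami, and M.~Walter.
Schur--Weyl duality for the Clifford group with applications: property testing, a
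robust Hudson theorem, and de Finetti representations.
\emph{Commun. Math. Phys.} 385:1325--1393, 2021.

\bibitem[Got97]{Got97}
D.~Gottesman. \emph{Stabilizer Codes and Quantum Error Correction}.
PhD thesis, Caltech, 1997.

\bibitem[HLK24]{HLK24}
T.~Haug, S.~Lee, and M.~S. Kim.
Efficient quantum algorithms for stabilizer entropies. arXiv:2305.19152.

\bibitem[Hoe48]{Hoe48}
W.~Hoeffding. A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.} 19:293--325, 1948.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem[HP23]{HP23}
T.~Haug and L.~Piroli. Stabilizer entropies and nonstabilizerness monotones.
\emph{Quantum} 7:1092, 2023.

\bibitem[IL24]{IL24}
V.~Iyer and D.~Liang.
Tolerant testing of stabilizer states with mixed state inputs. arXiv:2411.08765.

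\bibitem[JLS18]{JLS18}
Z.~Ji, Y.-K. Liu, and F.~Song. Pseudorandom quantum states. CRYPTO 2018.

\bibitem[Mon17]{Mon17}
A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.

\bibitem[SL26]{SL26}
P.~Sinha and B.~Lovitz.
Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819.

\end{thebibliography}

\appendix

\section{Algorithm with a State Preparation Unitary}\label{app:unitary}

Both appendices use the following observation. Put
$\mu\coloneqq\max(\eta,k^{-6})$, and suppose an estimate $\hat\eta$ satisfies
\begin{equation}\label{eq:goal}
\Pr\bigl[\abs{\hat\eta-\eta}<\mu/3\bigr]\ge2/3 .
\end{equation}
On this event, $\hat\eta>\frac23k^{-6}$ if $\eta\ge k^{-6}$, and
$\hat\eta<\frac23k^{-6}$ if $\eta\le\frac13k^{-6}$. By Lemma~\ref{lem:main} and
Fact~\ref{fact:hoeffding}, a majority vote over $O(\log(1/\delta))$ independent
estimates then achieves guarantees (i) and (ii) of Theorem~\ref{thm:main}.

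Following \cite{GIKL23}, we first obtain \eqref{eq:goal} by amplitude estimation.

\begin{fact}[{\cite[Theorem~12]{BHMT02}}]\label{fact:qae}
Suppose a unitary circuit, run on the all-zero state and measured, gives a marked
outcome with probability $\eta$. For each integer $M\ge1$, amplitude estimation
returns $\hat\eta$ with
\[
\abs{\hat\eta-\eta}\le\frac{2\pi\sqrt{\eta(1-\eta)}}{M}+\frac{\pi^2}{M^2}
\]
with probability at least $8/\pi^2$. It makes $O(M)$ uses of the circuit, its
inverse, and controlled reflections about the all-zero state and the marked
outcomes, together with two quantum Fourier transforms of order $M$.
\end{fact}

\begin{theorem}[\cite{GIKL23}]
Take $n,k,\delta$ as in Theorem~\ref{thm:main}, and let $U\ket{0^n}=\ket\psi$.
Guarantees (i) and (ii) can be met with $O(k^3\log(1/\delta))$ queries to $U$ and
$U^\dagger$ and $O(nk^3\log(1/\delta))$ time.
\end{theorem}

\begin{proof}
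Prepare five copies of $\ket\psi$. Rotate two pairs from the Bell basis to the
computational basis, so that they hold labels $P$ and $Q$. Controlled on these
labels, apply $Q$ and then $P$ to the fifth copy. Apply $U^\dagger$ to that copy, and
mark the outcomes in which it reads $0^n$. This circuit has six queries and $O(n)$
gates, and by \eqref{eq:eta} it gives a marked outcome with probability $\eta$.

Apply Fact~\ref{fact:qae} with $M$ the least power of two above $8\pi k^3$. The error
bound is at most $\sqrt\eta/(4k^3)+1/(64k^6)\le\mu/4+\mu/64<\mu/3$, so
\eqref{eq:goal} holds.
\end{proof}

\section{Algorithm Improvements via Reusing Bell Samples}\label{app:reuse}

For a Pauli string $W$ with any phase, define $\chi(W)\in\{\pm1\}$ by
$W^{\mathsf T}=\chi(W)W$. This sign records the parity of the number of $Y$ factors.
It is known that $\chi$ of a product of three Bell samples is an unbiased estimate of
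$\eta$ \cite{HLK24,IL24}. We average it over many overlapping triples and compute the
variance as for a $U$-statistic \cite{Hoe48}. The identity $\eta=\tr\rho^2$ controls
the correlations.

\begin{theorem}
Take $n,k,\delta$ as in Theorem~\ref{thm:main}. Guarantees (i) and (ii) can be met
with $O(k^4\log(1/\delta))$ copies and $O(nk^{12}\log(1/\delta))$ time.
\end{theorem}

\begin{proof}
Swapping the two registers multiplies the Bell vector $\ket W$ by $\chi(W)$. Also,
$PQ\otimes I$ sends $\ket R$ to the Bell vector labeled by $PQR$, up to phase.
Computing the expectation of the swap operator on $PQ\ket\psi\otimes\ket\psi$ in the
Bell basis therefore gives
\begin{equation}\label{eq:swap}
\Ex_R\,\chi(PQR)=\abs{\braket{\psi|PQ|\psi}}^2 ,
\end{equation}
where $P,Q$ are fixed and $R$ is a Bell sample of $\ket\psi$.

Let $m=\lceil100k^4\rceil$. Draw $3m$ independent Bell samples $P_i,Q_j,R_l$, with
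$1\le i,j,l\le m$, and set
\[
\hat\eta\coloneqq m^{-3}\sum_{i,j,l}\chi(P_iQ_jR_l).
\]
This takes $6m$ copies and $O(nm^3)$ time, and $\Ex\hat\eta=\eta$ by
\eqref{eq:swap}.

Since $\chi(PQR)$ is symmetric in $P,Q,R$, the covariance of two summands depends
only on how many samples they share. It is at most the expectation of their product.
\begin{itemize}
\item If they share none, the covariance is $0$.
\item If they share one, it is at most $\Ex[h(P)^2]$, where
$h(P)\coloneqq\Ex_{Q,R}\chi(PQR)=\braket{\psi|P\rho P|\psi}$. We have
$0\le h\le\sqrt{\tr\rho^2}=\sqrt\eta$ and $\Ex h=\eta$, so
$\Ex[h(P)^2]\le\eta^{3/2}$.
\item If they share two, it is at most $\Ex\abs{\braket{\psi|PQ|\psi}}^4\le\eta$.
\item If they share three, it is at most $1$.
\end{itemize}
At most $\binom3s m^{6-s}$ ordered pairs of summands share exactly $s$ samples. Using
$\eta\le\mu\le1$ and $m\ge100\mu^{-2/3}$, we get
\[
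\Var\hat\eta
\le\frac{3\eta^{3/2}}{m}+\frac{3\eta}{m^2}+\frac1{m^3}
\le\frac{3\mu^{13/6}}{10^2}+\frac{3\mu^{7/3}}{10^4}+\frac{\mu^2}{10^6}
<\frac{\mu^2}{27}.
\]
Chebyshev's inequality now gives \eqref{eq:goal}.
\end{proof}

\end{document}
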